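\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title{The Number of Treatments Needed to Identify Thresholds and Treatment Responses in the Hyper-Rectangle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study asks how many treatments a hyper-rectangle model with $J$ thresholds must have if both the thresholds and the marginal treatment responses are to be identified. The distribution of unobserved heterogeneity is known and the threshold functions are unrestricted. The assignment rule must make the propensity scores determine the thresholds under every distribution with a positive continuous density. I characterize such rules and show that the rank condition of Tian (2025) is not sufficient. The main result is a lower bound. If such a rule has $T$ treatments, of which $T_0$ lack the full rank leading term that guarantees point identification of a marginal treatment response, then $T-J+T_0\ge\log_2J-o(1)$ as $J\to\infty$. An explicit priority rule attains the bound up to rounding. The smallest number of treatments compatible with $T_0=0$ is therefore exactly $J+\lceil\log_2J\rceil$ for all $J$ outside a set of density zero, whereas the thresholds alone need $J+1$.
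\end{abstract}

\section{Introduction}

Many programs sort applicants by several criteria at once. A training agency may give a number of tests and choose a course according to the pattern of passes, and a hospital may choose a type of care according to which indicators exceed their cutoffs. The researcher sees the treatment received, but often sees neither the scores nor the cutoffs.

Evaluating such a program takes two steps. The cutoffs must be recovered from the shares of the treatments, and the responses of marginal individuals must then be recovered from the way outcomes move with the cutoffs. The two steps favor different assignment rules. Cutoffs are easiest to recover when some treatments depend on few criteria. The response to a treatment can be traced along every dimension of heterogeneity only when that treatment depends on all the criteria.

The hyper-rectangle model of \citet{ls} describes this setting. Treatment is a known function of $J$ threshold-crossing indicators. Given the thresholds, the marginal treatment response (MTR) of a treatment is identified when its indicator is a polynomial of degree $J$. \citet{tian} calls this a full rank leading term, studies treatments that lack one, and considers unknown thresholds under a known distribution of heterogeneity. Theorem 3.2 of that paper asserts that a rank condition identifies the thresholds. The condition amounts to $T\ge J+1$, where $T$ is the number of treatments. Taken together, these results suggest that $J+1$ treatments suffice for both steps.

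This paper determines how close to that figure one can get. Call a rule \emph{identifying} if the propensity scores determine the thresholds under every known distribution with a positive continuous density. Let $T_0$ be the number of treatments without a full rank leading term. I prove that every identifying rule satisfies
\begin{equation}\label{eq:intro}
(T-J)+T_0\ \ge\ \log_2J-o(1)\qquad\text{as }J\to\infty,
\end{equation}
and I construct rules that attain this bound up to rounding. The thresholds alone need $J+1$ treatments, and the responses alone, given the thresholds, need two. Both together need about $J+\log_2J$.

The literature on selection into treatment relies on instruments that move individuals in one direction, as in \citet{ia} and \citet{hv}. \citet{hp} impose such one-way flows on each of several unordered treatments. \citet{ls} allow two-way flows and identify the thresholds in particular two-threshold models, using exclusion restrictions. \citet{tsuda} identifies thresholds in multinomial choice by a large support argument, and \citet{knp} compute bounds on treatment effects with discrete instruments. These papers analyze a given selection mechanism. I know of no earlier lower bound over all assignment rules beyond the count $T\ge J+1$.

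Recovering thresholds from shares resembles inverting a demand system. \citet{bgh} prove invertibility under connected substitutes by finding a group of goods whose total demand must rise, and I use the same device. Criteria for injectivity that hold for all magnitudes of the parameters are familiar from sign-solvable linear systems \citep{klm,bs} and from generalized polynomial maps \citep{muller}. My characterization of identifying rules adapts these criteria to the present model. One step of the lower bound borrows the volume argument that \citet{dg} used for antipodal point sets.

The paper makes three contributions. First, it gives a necessary and sufficient condition for a rule to be identifying. The rank condition of \citet{tian} is necessary, but it fails to be sufficient already in that paper's Example 1.

Second, it proves the lower bound \eqref{eq:intro}. The main ingredient is a partial converse to \citet{bgh}. For large $J$, if an identifying rule has at most $J+\log_2J$ treatments and each depends on every threshold, then almost all of its treatments must be gross substitutes.

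Third, it constructs matching rules. A few thresholds select a priority order, and the others determine eligibility for the treatments in that order. The construction works for every $J\ge3$. The lower bound is asymptotic and is not informative for small $J$.

Section \ref{sec:model} sets out the model. Section \ref{sec:Q} characterizes identifying rules. Section \ref{sec:joint} states the lower bound and the construction, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Hyper-Rectangle Model}\label{sec:model}

\subsection{Model Basics}

The researcher observes an instrument $Z$, a treatment $D\in\{1,\dots,T\}$ and an outcome $Y=Y_D$, where $Y_1,\dots,Y_T$ are bounded potential outcomes. Covariates are held fixed. The unobserved heterogeneity is $V\in[0,1]^J$, and the thresholds are $Q(Z)\in(0,1)^J$. Write $\mathbf J=\{1,\dots,J\}$ and $S_j(v,q)=1\{v_j<q_j\}$. Treatment is determined by
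\[
D=d\big(S(V,Q(Z))\big),
\]
where the \emph{rule} $d:\{0,1\}^J\to\{1,\dots,T\}$ is known and takes all $T$ values. I call the points of $\{0,1\}^J$ \emph{cells}. Let $\mathcal F$ be the set of distributions with a strictly positive continuous density on $[0,1]^J$, equipped with the uniform distance between densities.

\begin{assumption}[Independence and Continuity]\label{as:1}
$(Y_1,\dots,Y_T,V)$ is independent of $Z$, and each MTR $\mu_k(v)=E[Y_k\mid V=v]$ is continuous.
\end{assumption}

\begin{assumption}[Known Distribution]\label{as:2}
$V$ has a known distribution $F\in\mathcal F$, with density $f$.
\end{assumption}

\subsection{Leading Term and Marginal Treatment Response}

The indicator $d_k(s)=1\{d(s)=k\}$ has a unique expansion $d_k(s)=\sum_{l\subseteq\mathbf J}c_l^k\prod_{j\in l}s_j$. With $|s|=\sum_js_j$, its top coefficient is
\begin{equation}\label{eq:index}
c^k_{\mathbf J}=\sum_{s\in\{0,1\}^J}(-1)^{J-|s|}d_k(s).
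\end{equation}
Treatment $k$ has a \emph{full rank leading term}, or simply \emph{full rank}, if $c^k_{\mathbf J}\neq0$. Thus $T_0$ counts the treatments with $c^k_{\mathbf J}=0$. The next proposition explains why this count matters. Its first part is Theorem 3.1 of \citet{ls}.

\begin{proposition}\label{prop:mtr}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $Q$ is known and that $Q(Z)$ falls in every nonempty open subset of $(0,1)^J$ with positive probability. If treatment $k$ has full rank, then $\mu_k$ is point identified. Otherwise there are two distributions of potential outcomes that generate the same data and have different $\mu_k$. Both can be taken to satisfy the ranked treatment assumption $\mu_1\le\dots\le\mu_T$.
\end{proposition}

Full rank alone is easy to arrange. Both treatments of the hurdle rule $d(s)=1+s_1\cdots s_J$ have it.

\section{Identifying Thresholds under a Known Distribution}\label{sec:Q}

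The vector of propensity scores at $Z=z$ is $P_F(Q(z))$, where
\[
P_F(q)=\big(\Pr\{d(S(V,q))=k\}\big)_{k=1}^T.
\]

\begin{definition}[Identifying Rule]\label{def:id}
A rule is identifying if $P_F$ is injective on $(0,1)^J$ for every $F\in\mathcal F$.
\end{definition}

Any theorem that recovers unrestricted thresholds from a condition on the rule alone must deliver this property. Outcomes cannot replace it: if the potential outcomes are independent of $V$, the law of $(Y,D)$ given $Z=z$ depends on $Q(z)$ only through $P_F(Q(z))$. The definition is unchanged if $F$ is required to have uniform marginals, because transforming each $V_j$ by its distribution function only reparametrizes $q_j$.

\subsection{Flows between Treatments}

Let $\iota_j$ be the $j$th unit vector of $\{0,1\}^J$, and let $e_a$ be the $a$th unit vector of $\mathbb R^T$. Raising threshold $j$ causes the switches
\[
E_j=\big\{(d(s),d(s+\iota_j)):\ s_j=0,\ d(s)\neq d(s+\iota_j)\big\}.
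\]
I regard $(a,b)\in E_j$ as an arc with tail $a$ and head $b$. A \emph{flow} of threshold $j$ is a vector $u_j=\sum_{(a,b)\in E_j}\lambda_{ab}(e_b-e_a)$ with all $\lambda_{ab}>0$.

A sign vector $\sigma\in\{-1,0,1\}^J$ records which thresholds fall, stay fixed or rise. Let $G_\sigma$ be the directed multigraph on the treatments that contains $E_j$ when $\sigma_j=1$, and the reversed arcs of $E_j$ when $\sigma_j=-1$.

\begin{theorem}\label{thm:char}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item The rule is identifying.
\item For every $\sigma\ne0$, some arc of $G_\sigma$ lies on no directed cycle.
\item Every choice of flows $u_1,\dots,u_J$ is linearly independent.
\item The Jacobian of $P_F$ has rank $J$ at every $q\in(0,1)^J$, for every $F\in\mathcal F$.
\end{enumerate}
They imply $T\ge J+1$. If $T=J+1$ and they fail, then $P_F$ fails to be injective for all $F$ in a nonempty open subset of $\mathcal F$.
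\end{theorem}

Condition (b) says that, however the thresholds move, some group of treatments gains members and loses none. Condition (d) shows that asking only for the local rank condition admits no further rules.

\subsection{Insufficiency of the Rank Condition}

\citet[Theorem 3.2]{tian} requires the matrix $(c_l^k)_{l\ne\emptyset}$ to have rank at least $J$. The functions $d_k$ are linearly independent and sum to one, so this rank is always $T-1$.

\begin{example}\label{ex:tian}
Example 1 of \citet{tian} has $J=3$, $T=4$ and
\begin{align*}
d_1&=s_2s_3, & d_2&=(1-s_1)(s_2+s_3-2s_2s_3),\\
d_3&=(1-s_1)(1-s_2)(1-s_3), & d_4&=s_1(1-s_2s_3).
\end{align*}
The rank condition holds. Yet for uniform $V$, exchanging $Q_2(z)$ and $Q_3(z)$ on any set of instrument values leaves the propensity scores unchanged.
\end{example}

Demanding a larger rank does not help unless every cell has its own treatment. Merge only the cells $(0,\dots,0)$ and $(1,\dots,1)$, so that $T=2^J-1$. For $\sigma=(1,\dots,1)$, every arc lies on a cycle through the merged treatment, and (b) fails.

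\section{Joint Identification of Thresholds and Responses}\label{sec:joint}

\subsection{A Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that every identifying rule satisfies
\[
2^{\,T-J+T_0}\ \ge\ J-CJ^{2/3}.
\]
\end{theorem}

The proof rests on a structural result. To \emph{reverse} threshold $j$ is to replace $s_j$ by $1-s_j$. This reverses the arcs of $E_j$, and it preserves both condition (b) and full rank.

\begin{theorem}[Necessity of Substitution]\label{thm:subst}
The following holds for all sufficiently large $J$. Suppose that a rule is identifying, that $T\le J+\log_2J$, and that every $d_k$ depends on every $s_j$. Then, after reversing some thresholds and relabeling the treatments, there is a set $I\subseteq\mathbf J$ with $|I|\ge T-30T^{2/3}$ such that
\begin{equation}\label{eq:subst}
\text{for distinct $i,j\in I$, exactly one arc of $E_j$ meets treatment $i$, namely $(i,j)$.}
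\end{equation}
\end{theorem}

In words, almost every threshold is paired with its own treatment. Raising the threshold draws people out of each of the other paired treatments, and all of them move to its own.

Here is an outline of how this leads to Theorem \ref{thm:lower}. With the unpaired indicators held fixed, a rule satisfying \eqref{eq:subst} acts on the paired treatments like a priority order. At most two of them then depend on all the paired thresholds: the last in the order and the default. Giving them all full rank therefore takes about $J/2$ different orders and defaults, selected by the unpaired thresholds. But a change of order can be offset in the propensity scores by a change in the paired thresholds. It must be detected through additional treatments, and the proof shows that these can distinguish at most $2^{T-J-1}$ orders.

\subsection{A Matching Construction}

\begin{theorem}\label{thm:upper}
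Let $1\le r\le m$ and $m+2\le J\le2^m+m$. There is an identifying rule with $T=J+r$ and $T_0=m-r$.
\end{theorem}

The rule is as follows. Put $n=J-m$, write a cell as $(w,x)\in\{0,1\}^m\times\{0,1\}^n$, and let $y=(w_2,\dots,w_m)$. Since $2\le n\le2^m$, there are two maps $\alpha,\beta$ on $\{0,1\}^{m-1}$ whose ranges partition $\{1,\dots,n\}$.

\begin{enumerate}[label=Step \arabic*:,align=left]
\item For each $y$, fix a default in $\{1,\dots,n\}$ and an order on $\{1,\dots,n\}$. If $|y|$ is even, the default is $\alpha(y)$ and the order ends with $\beta(y)$. If $|y|$ is odd, these roles are exchanged.
\item If $w_1=1$, assign the first treatment $j$ in this order with $x_j=1$. If there is none, assign the default.
\item Divide the cells with $w_1=0$ into groups $\Gamma_1,\dots,\Gamma_m$, where $\Gamma_p$ contains the cells in which $w$ begins with exactly $p$ zeros. Each group is a new treatment.
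\item For $p\le r$, remove from $\Gamma_p$ the cell whose coordinates other than $w_1,\dots,w_p$ all equal one, and make it a further treatment.
\end{enumerate}

\begin{example}
For $m=r=1$ and $n=2$, the rule has the same size as Example \ref{ex:tian}:
\begin{align*}
d_1&=s_1-s_1(1-s_2)s_3, & d_2&=s_1(1-s_2)s_3,\\
d_3&=(1-s_1)(1-s_2s_3), & d_4&=(1-s_1)s_2s_3.
\end{align*}
All four treatments have full rank. The combined share of treatments 1 and 2 determines $q_1$. Given $q_1$, treatment 4 detects changes of $q_2$ and $q_3$ in the same direction, and treatment 2 detects changes in opposite directions.
\end{example}

\subsection{The Smallest Number of Treatments}

Let $T^*(J)$ be the smallest number of treatments in an identifying rule all of whose treatments have full rank.

\begin{corollary}\label{cor}
For all $J$ outside a set of natural density zero,
\[
T^*(J)=J+\lceil\log_2J\rceil.
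\]
For the same $J$, and for $1\le r\le\lceil\log_2J\rceil$, the smallest $T_0$ among identifying rules with $J+r$ treatments is $\lceil\log_2J\rceil-r$. For every sufficiently large $J$, $T^*(J)$ equals $J+\lceil\log_2J\rceil$ or is one less.
\end{corollary}

Each treatment saved thus costs one full rank leading term. In the just-identified case $T=J+1$, at least $\log_2J-1-o(1)$ treatments lack one. By the last claim of Theorem \ref{thm:char}, this just-identified bound holds even if injectivity is required only on a dense subset of $\mathcal F$.

\section{Conclusion}\label{sec:concl}

Identifying the thresholds under every distribution in $\mathcal F$ and identifying every marginal treatment response are conflicting demands on an assignment rule. For large $J$, meeting both takes about $\log_2J$ treatments more than a count of equations suggests, and a simple priority rule needs no more than that.

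Two questions remain open. The constant in Theorem \ref{thm:lower} produced by my proof is very large, and I do not know whether the construction of Theorem \ref{thm:upper} is optimal for every $J\ge3$. The lower bound also does not cover a single specified distribution or thresholds subject to exclusion restrictions, where fewer treatments may suffice.

\appendix
\section{Proofs}

Paths and cycles are directed, and a loop counts as a cycle. A \emph{strong component} is a maximal set of nodes that can all be reached from one another. To \emph{contract} a set of nodes is to merge it into one node, keeping all arcs. I use three elementary facts.
\begin{enumerate}[label=(G\arabic*)]
\item A graph has strictly positive arc weights with zero net inflow at every node if and only if every arc lies on a cycle. Its connected components are then strong components. Net inflows sum to zero, so it suffices to check all nodes but one.
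\item Contract some disjoint sets, each contained in a strong component. If every arc then lies on a cycle, the same was true before the contraction.
\item For flows $u_j$ and $t\in\mathbb R^J$, the vector $\sum_jt_ju_j$ is the net inflow of a strictly positive weighting of $G_{\sign t}$. Every strictly positive weighting of $G_\sigma$ arises in this way with $t=\sigma$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:mtr}]
The data determine the continuous function
\[
q\mapsto E[Y1\{D=k\}\mid Q(Z)=q]=\sum_lc_l^k\int\prod_{j\in l}1\{v_j<q_j\}\,\mu_k(v)f(v)\,dv.
\]
Its mixed derivative in $q_1,\dots,q_J$ is $c^k_{\mathbf J}\mu_k(q)f(q)$, which proves the first claim.

For the second, let $Y_a\in\{1,2\}$ with $\Pr(Y_a=2\mid V)=a/(T+1)$ for all $a$. Alternatively, add $\epsilon\prod_j\cos(2\pi V_j)/f(V)$ to this probability for $a=k$. For small $\epsilon$ the probabilities remain valid and ranked. If $c^k_{\mathbf J}=0$, every term of $d_k$ omits some coordinate, and integrating over that coordinate removes the perturbation. The law of $(Y,D,Z)$ is therefore unchanged.
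\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
(G1) and (G3) give (b)$\Leftrightarrow$(c). The coordinates of a flow sum to zero, so (c) implies $J\le T-1$.

\emph{(b)$\Rightarrow$(a).} Let $q\neq q'$ and $\sigma=\sign(q'-q)$. Take an arc $(a,b)$ of $G_\sigma$ on no cycle, and let $A$ be the set of treatments reachable from $b$, including $b$. Then $a\notin A$ and no arc leaves $A$. Moving the thresholds one at a time from $q$ to $q'$ moves each individual along arcs of $G_\sigma$, so nobody leaves $A$. Let $s,s'$ be the adjacent cells that produce $(a,b)$. The set of $v$ with $S(v,q)=s$ and $S(v,q')=s'$ has nonempty interior, and these individuals enter $A$. Hence $P_F(q)\ne P_F(q')$.

\emph{(a)$\Rightarrow$(b).} Suppose that $\sigma\ne0$ and every arc of $G_\sigma$ lies on a cycle. The vectors $e_b-e_a$ of these arcs then generate a convex cone $\mathcal C$ that is a linear space. Put $q=(\frac12,\dots,\frac12)$ and $q'=q+\sigma/4$. The pair $(S(v,q),S(v,q'))$ takes exactly the values $(s,s')$ with $s'_j-s_j\in\{0,\sigma_j\}$ for all $j$, each on a box with nonempty interior. If $\omega_{ss'}$ is the probability of that box, then
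\[
P_F(q')-P_F(q)=\sum_{(s,s')}\omega_{ss'}\,(e_{d(s')}-e_{d(s)}).
\]
The vectors $e_{d(s')}-e_{d(s)}$ lie in $\mathcal C$ and include its generators. The negative of their sum is therefore a nonnegative combination of them, so the display vanishes for some strictly positive probabilities $\omega$. A small constant plus one smooth bump in each box is a density with these probabilities. Thus (a) fails.

\emph{(c)$\Leftrightarrow$(d).} The map $P_F$ is continuously differentiable, and
\[
\frac{\partial P_F}{\partial q_j}(q)=\sum_{s:\,s_j=0}\lambda_{js}\,(e_{d(s+\iota_j)}-e_{d(s)}),
\]
where $\lambda_{js}>0$ is the integral of $f$ over the face $\{v:v_j=q_j,\ S_i(v,q)=s_i\text{ for }i\ne j\}$. So the columns of the Jacobian are flows. Conversely, any flows can be written in this form with positive $\lambda_{js}$. A small constant plus one bump centered on each face, and meeting no other face, realizes these numbers up to a common normalizing factor. The same construction realizes two prescribed arrays $(\lambda_{js})$ at two points that differ in every coordinate.

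\emph{The case $T=J+1$.} Drop the last coordinate of $P_F$. The Jacobian determinant is a polynomial in the $\lambda_{js}$ that is affine in each variable, hence harmonic. If (c) fails, it vanishes at a positive array. If it vanishes identically, the image of every $P_F$ is a null set by Sard's theorem, so no $P_F$ is injective by invariance of domain. Otherwise, by the maximum principle, it takes both signs at positive arrays. Choose $F$ whose Jacobian determinant has opposite signs at two points. This persists in a neighborhood of $F$. It rules out injectivity, because an injective continuous map from a connected open subset of $\mathbb R^J$ to $\mathbb R^J$ has constant local degree.
\end{proof}

In the next two lemmas the hypotheses of Theorem \ref{thm:subst} hold and $J$ is large. Thus every $E_j$ meets every treatment. Put
\[
\delta=T-J\in[1,\log_2J],\qquad h=T^{2/3}.
\]
Call threshold $j$ a \emph{star with center $c$} if, possibly after reversing it, $(a,c)$ is the only arc of $E_j$ at $a$ for all but at most $h$ treatments $a$. Since $2h<T$, a star has only one center.

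\begin{lemma}\label{lem:star}
All but at most $2h$ treatments are centers of stars.
\end{lemma}

\begin{proof}
Suppose that the set $O$ of treatments that are not centers has $|O|>2h$. I construct points $p_1,\dots,p_T\in\mathbb R^\delta$ such that, for every $j$,
\begin{equation}\label{eq:span}
\text{the vectors $p_b-p_a$, $(a,b)\in E_j$, generate $\mathbb R^\delta$ as a convex cone.}
\end{equation}
This gives a contradiction. The linear map $e_a\mapsto p_a$ sends the vectors with coordinate sum zero onto $\mathbb R^\delta$, with a kernel of dimension $T-1-\delta=J-1$. By \eqref{eq:span}, the negative of $\sum_{E_j}(p_b-p_a)$ is a nonnegative combination of its terms. Each threshold therefore has a flow in this kernel, contrary to (c).

Let $\Xi$ consist of the $2\delta$ signed unit vectors of $\mathbb R^\delta$, and put $\theta=T^{-11/20}$. Set $p_a=\rho_a\xi_a$, where all variables are independent and $\xi_a$ is uniform on $\Xi$. The radius $\rho_a$ equals $2$ with probability $\theta$. It equals $3$ with probability $\theta$ if $a\in O$, and never if $a\notin O$. Otherwise it equals $1$. It suffices to show that \eqref{eq:span} fails with probability $o(1/T)$, uniformly in $j$.

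Call a set of treatments \emph{$\rho$-rich} if its points include all of $\rho\,\Xi$. A fixed set of at least $T^{3/5}$ treatments fails to be $2$-rich with probability at most $2\delta\exp(-T^{1/20}/(2\delta))=o(1/T)$. The same bound holds for being $3$-rich if the set lies in $O$. If a set is $\rho$-rich and $\rho_c<\rho$, then $p_c$ is interior to the convex hull of its points. The vectors $p_a-p_c$, for $a$ in the set, then generate $\mathbb R^\delta$ as a cone, and so do their negatives.

Put $\nu=\lceil T^{1/20}\rceil$. Suppose first that $E_j$ contains $\nu$ arcs with no common endpoints. For given $\xi\in\Xi$, each of these arcs independently has $p_b=\xi$ and $p_a=-\xi$ with probability at least $1/(4\delta)^2$. So \eqref{eq:span} fails with probability at most $2\delta\exp(-\nu/(4\delta)^2)=o(1/T)$.

Otherwise, the endpoints of a maximal family of disjoint arcs form a set $W$ that meets every arc of $E_j$ and has $|W|<2\nu$. Each $c\in W$ is the \emph{apex} of two \emph{bundles}, the arcs into $c$ and the arcs out of $c$. The other endpoints of a bundle are its \emph{leaves}. A bundle is \emph{large} if it has at least $T^{3/5}$ leaves. At most $2\nu+4\nu T^{3/5}\le h$ treatments lie in $W$ or are leaves of a bundle that is not large. Every other treatment has an arc in $E_j$, and all its arcs belong to large bundles. In particular, a large bundle exists. There are three cases.

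\emph{Exactly one bundle is large.} Then $j$ is a star whose center is the apex $c$, so $c\notin O$ and $\rho_c\le2$. More than $h$ leaves lie in $O$. They form a $3$-rich set with probability $1-o(1/T)$, and then \eqref{eq:span} holds.

\emph{Two large bundles have different apexes.} One of the apexes has radius $1$ with probability at least $1-4\theta^2=1-o(1/T)$. Both sets of leaves are $2$-rich with probability $1-o(1/T)$. Together these events give \eqref{eq:span}.

\emph{Both bundles of one apex $c$ are large.} Both sets of leaves are $2$-rich with probability $1-o(1/T)$. The sums $(p_c-p_a)+(p_b-p_c)$ over arcs $(a,c)$ and $(c,b)$ then include all of $4\Xi$, which gives \eqref{eq:span}.
\end{proof}

Call a sign vector $\sigma$ \emph{collapsing} if $G_\sigma$ has a strong component with at least $T-2h$ treatments.

\begin{lemma}\label{lem:collapse}
A family of collapsing sign vectors with pairwise disjoint supports has at most $2h$ members.
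\end{lemma}

\begin{proof}
Let the family be $\sigma^1,\dots,\sigma^M$. Let $U_p$ be the complement of the large strong component of $G_{\sigma^p}$, so $|U_p|\le2h$. Let $\gamma_p\in\mathbb R^T$ be the net inflow when every arc of $G_{\sigma^p}$ has weight one. For nonempty $\mathcal P\subseteq\{1,\dots,M\}$, put $U(\mathcal P)=\bigcap_{p\in\mathcal P}U_p$.

Suppose that $\sum_{p\in\mathcal P}t_p\gamma_p$ vanishes on $U(\mathcal P)$ with all $t_p\ne0$, and put $\sigma=\sum_{p\in\mathcal P}(\sign t_p)\sigma^p$. The large components intersect pairwise because $4h<T$. Hence the complement of $U(\mathcal P)$ lies in one strong component of $G_\sigma$. After contracting this complement, every arc lies on a cycle by (G1). By (G2), this contradicts (b).

So no linear relation among the restrictions of the $\gamma_p$, $p\in\mathcal P$, to $U(\mathcal P)$ has full support. A real vector space is not a finite union of proper subspaces, so some $p$ has coefficient zero in every relation. That is, the restriction of $\gamma_p$ is outside the span of the others.

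Start with $\mathcal P=\{1,\dots,M\}$, remove such a $p$, and repeat. Let $p^*$ be the last index removed. All the sets $U(\mathcal P)$ that occur are contained in $U_{p^*}$. On $U_{p^*}$, therefore, each $\gamma_p$ is outside the span of those removed later. These $M$ restrictions are linearly independent, so $M\le|U_{p^*}|\le2h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subst}]
Choose one star for each center. By Lemma \ref{lem:star}, this gives a set $I_1$ of at least $T-2h$ thresholds. Reverse them where needed, and relabel the treatments so that the center of $i\in I_1$ is treatment $i$. If $i,i'\in I_1$, $\sigma_i=1$ and $\sigma_{i'}=-1$, then $G_\sigma$ contains $i'\to a\to i$ for all but at most $2h$ treatments $a$. Consequently,
\begin{equation}\label{eq:collapse}
\text{if $\sigma_i=1$, $\sigma_{i'}=-1$ and $G_\sigma$ has a path from $i$ to $i'$, then $\sigma$ is collapsing.}
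\end{equation}

Take a maximal family of collapsing sign vectors with disjoint supports of size at most four, and delete these supports from $I_1$. By Lemma \ref{lem:collapse}, the remaining set $I_2$ has at least $T-10h$ elements. It contains no support of size at most four of a collapsing vector.

Let $i,j\in I_2$ be distinct, and consider an arc of $E_j$ with endpoints $i$ and $a$. It cannot be $(j,i)$, since $\sigma_j=1$, $\sigma_i=-1$ would be collapsing by \eqref{eq:collapse}. Nor can $a$ lie in $I_2\setminus\{j\}$: take $\sigma_i=1$ and $\sigma_a=-1$, and choose $\sigma_j$ to direct the arc from $i$ to $a$. So either the arc is $(i,j)$, or $a\notin I_2$. In the latter case say that the pair $(i,j)$ is \emph{attached} to $a$.

Two pairs $(i,j)$ and $(i',j')$ with four distinct entries cannot be attached to the same $a$. Otherwise, take $\sigma_i=1$ and $\sigma_{i'}=-1$, choose $\sigma_j,\sigma_{j'}$ to form the path $i\to a\to i'$, and apply \eqref{eq:collapse}.

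For each of the at most $10h$ treatments outside $I_2$, choose one pair attached to it, if there is one, and delete both entries from $I_2$. The remaining set $I$ has at least $T-30h$ elements and contains no attached pair. Since every $E_j$ meets every treatment, \eqref{eq:subst} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:index}, a treatment without full rank contains at least two cells. Separating one of its cells produces two treatments with top coefficients $1$ and $-1$. The refined rule is still identifying, since the old propensity scores are sums of the new ones. Doing this $T_0$ times reduces the theorem to the case $T_0=0$.

I may also assume that $\delta=T-J\le\log_2J$ and, by enlarging $C$, that $J$ is large. Then Theorem \ref{thm:subst} applies and gives a set $\tilde I$ satisfying \eqref{eq:subst}. With $h=T^{2/3}$, I show that
\begin{equation}\label{eq:goal}
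2^\delta\ge T-180h.
\end{equation}
This suffices because $J\le T\le2J$.

\medskip\noindent\emph{Step 1: Blocks of treatments.}
Fix a flow for each $j\in\tilde I$, and let $\bar u_j$ be its restriction to the at most $30h$ treatments outside $\tilde I$. As long as deleting two of these vectors reduces their span, delete two such vectors. This happens at most $30h$ times, so the remaining index set $I$ has $|I|\ge T-90h$.

For distinct $i,j\in I$, the vector $\bar u_i-\bar u_j$ lies in the span of the other remaining vectors. Hence there is a linear relation with coefficient $1$ on $i$ and $-1$ on $j$. In particular, every index in $I$ occurs in some relation, so a small perturbation gives a relation with no zero coefficient on $I$. Denote its sign vector by $\tau^{ij}$. It has support $I$, with $\tau^{ij}_i=1$ and $\tau^{ij}_j=-1$. By (G1) and (G3), every arc of $G_{\tau^{ij}}$ lies on a cycle once $\tilde I$ is contracted.

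The \emph{blocks} $B_0,B_1,\dots,B_m$ are the connected components of $\bigcup_{j\in I}E_j$, ignoring directions. By \eqref{eq:subst}, one block contains $\tilde I$; call it $B_0$. Every block has at least two treatments, since every $E_j$ meets every treatment.

Let $K=\mathbf J\setminus I$, a set of thresholds, and $R=B_0\setminus I$, a set of treatments. For $\sigma$ supported in $K$, let $H_\sigma$ be $G_\sigma$ with each of $B_1,\dots,B_m$ contracted. Call $\sigma$ \emph{neutral} if every arc of $H_\sigma$ lies on a cycle once $B_0$ is contracted too. I claim that
\begin{equation}\label{eq:nopath}
\text{if $\sigma$ is neutral, $H_\sigma$ has no path between distinct treatments in $I$.}
\end{equation}
Suppose that it has a path from $i$ to $j$, and consider $G=G_{\sigma+\tau^{ij}}$. The arcs of $G_{\tau^{ij}}$ make each of $B_1,\dots,B_m$ strongly connected, so $G$ has a path from $i$ to $j$. By \eqref{eq:subst}, it also contains $j\to a\to i$ for all $a\in\tilde I\setminus\{i,j\}$. Thus $\tilde I$ lies in one strong component of $G$. So does $B_0$, which is strongly connected in $G_{\tau^{ij}}$ once $\tilde I$ is contracted. Now contract all blocks. The arcs of $G_{\tau^{ij}}$ become loops, and those of $G_\sigma$ lie on cycles by neutrality. By (G2), this contradicts (b).

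\medskip\noindent\emph{Step 2: The inequality $m\le\delta$.}
For $k\in K$ choose a flow $u_k$, and let $g_k\in\mathbb R^m$ list its sums over $B_1,\dots,B_m$. Choose it so that $g_k\ne0$ whenever $E_k$ has an arc between different blocks; a large weight on that arc achieves this. For $t\in\mathbb R^K$ define
\[
Lt=\sum_{k\in K}t_kg_k,\qquad N=\ker L,\qquad\phi(t)=\Big(\sum_{k\in K}t_ku_k\Big)\Big|_R .
\]
By (G1) and (G3), $\sign t$ is neutral for every $t\in N$. I claim that
\begin{equation}\label{eq:heads}
\begin{gathered}
\text{if $t\in N$ and $\phi(t)\ge0$, then at most $90h$ treatments in $I$}\\
\text{are heads of arcs of $G_{\sign t}$.}
\end{gathered}
\end{equation}
Give $H_{\sign t}$ the weights from (G3). Every node outside $I$ has nonnegative net inflow. Let $i\in I$ be the head of an arc. Let $A$ be the set of nodes outside $I$ that can reach $i$ by a path with no earlier node in $I$. By \eqref{eq:nopath}, the tail of the arc is outside $I$, so it lies in $A$. Thus an arc leaves $A$. Since the net inflow of $A$ is nonnegative, some arc enters $A$. Its tail lies in $I$ by the definition of $A$, and equals $i$ by \eqref{eq:nopath}.

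Hence $i$ shares a strong component with a node outside $I$. By \eqref{eq:nopath}, distinct members of $I$ lie in distinct strong components. There are at most $90h$ nodes outside $I$, which proves \eqref{eq:heads}.

Suppose that a nonzero $t\in N$ has $\phi(t)=0$. Applying \eqref{eq:heads} to $t$ and $-t$ shows that the arcs of $G_{\sign t}$ meet at most $180h$ members of $I$. But they meet every treatment, and $|I|>180h$. So $\phi$ is injective on $N$, and $|K|-m\le\dim N\le|R|$. Counting treatments and thresholds gives
\begin{equation}\label{eq:count}
\delta=|R|+\sum_{p=1}^m|B_p|-|K|\ \ge\ m+\big(|R|-\dim N\big)\ \ge\ m.
\end{equation}

\medskip\noindent\emph{Step 3: Consequences of full rank.}
Write a cell as $(x,y)\in\{0,1\}^I\times\{0,1\}^K$. Let $i\in I$. By \eqref{eq:index}, $c^i_{\mathbf J}$ is a signed sum over $y$ of the top coefficients of $d_i(\cdot,y)$. So there is a $y^i$ such that $d_i(\cdot,y^i)$ depends on every $x_j$. Say that $i$ has \emph{type 0} if $d(0,y^i)=i$, and \emph{type 1} otherwise.

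By \eqref{eq:subst}, a cell with treatment $a\in I$ keeps that treatment when any $x_j$ with $j\ne a$ is set to zero. Let $i$ have type 1 and let $j\in I\setminus\{i\}$. Since $d_i(\cdot,y^i)$ depends on $x_j$, \eqref{eq:subst} gives an $x$ with $x_j=0$, $d(x,y^i)=i$ and $d(x+\iota_j,y^i)=j$. Here $x_i=1$, since otherwise setting the other coordinates to zero would give type 0. Setting to zero all coordinates of $x+\iota_j$ except $i$ and $j$ now gives $d(\iota_i+\iota_j,y^i)=j$.

It follows that, for distinct $i,j\in I$ of the same type,
\begin{equation}\label{eq:conflict}
\{d(x,y^i),\,d(x,y^j)\}=\{i,j\}\quad\text{for some }x.
\end{equation}
Indeed, take $x=0$ for type 0 and $x=\iota_i+\iota_j$ for type 1. Suppose that $\sigma$ is supported in $K$ and agrees with $y^j-y^i$ wherever the latter is nonzero. Changing $y^i$ into $y^j$ one coordinate at a time yields a path in $G_\sigma$ between $i$ and $j$. By \eqref{eq:nopath}, no such $\sigma$ is neutral.

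\medskip\noindent\emph{Step 4: The case $m\le\delta-1$.}
This step follows the volume argument of \citet{dg}. Consider the open cubes $y^i+(0,1)^K$ for all $i$ of one type. Their images under $L$ are pairwise disjoint. Otherwise $N$ would contain a vector $y^j-y^i+\eta$ with $\eta\in(-1,1)^K$, whose sign vector is neutral and is excluded by Step 3.

These images are translates of $L((0,1)^K)$ inside $L((0,2)^K)=2L((0,1)^K)$. Comparing volumes in the range of $L$, which has dimension at most $m$, shows that there are at most $2^m$ of them. (If $L=0$, there is at most one.) Adding the two types gives $T-90h\le|I|\le2^{m+1}\le2^\delta$, which implies \eqref{eq:goal}.

\medskip\noindent\emph{Step 5: The case $m=\delta$.}
By \eqref{eq:count}, $\phi$ maps $N$ onto $\mathbb R^R$. Let $K_0$ be the set of coordinates that vanish on all of $N$. The set $\{t\in N:\phi(t)>0\}$ is nonempty and open in $N$, so it contains a $t$ with $t_k\neq0$ for all $k\in K\setminus K_0$. (If $R$ is empty, then $N=\{0\}$, $K_0=K$ and $t=0$.) Let $I^*$ consist of the members of $I$ that are not heads of arcs of $G_{\sign t}$. By \eqref{eq:heads}, $|I^*|\ge T-180h$.

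For $k\in K\setminus K_0$, reset $y_k$ to $0$ if $t_k>0$ and to $1$ if $t_k<0$. A cell with treatment $i\in I^*$ keeps that treatment under each reset, since otherwise $i$ would be a head. Let $\bar y^i$ be the result of applying all resets to $y^i$. For distinct $i,j\in I^*$ of the same type, \eqref{eq:conflict} then holds with $\bar y^i,\bar y^j$. These two vectors agree outside $K_0$, so they differ on $K_0$. As in Step 3, $\bar y^j-\bar y^i$ is not neutral.

Each $g_k$ with $k\in K_0$ is outside the span of all the other $g_{k'}$. Therefore
\begin{equation}\label{eq:rank}
|K_0|+\operatorname{rank}\{g_k:k\in K\setminus K_0\}\le m.
\end{equation}
Suppose that more than $2^{m-1}$ members of $I^*$ have the same type. Then $|K_0|=m$, and two of these members, $i$ and $j$, have vectors $\bar y^i,\bar y^j$ that differ in every coordinate of $K_0$. By \eqref{eq:rank}, $g_k=0$ for all $k\in K\setminus K_0$. By the choice of the flows, these thresholds have no arcs between different blocks, and neither do the thresholds in $I$.

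The block of $d(s)$ is thus a function of $(s_k)_{k\in K_0}$ alone. It equals $B_0$ at the two opposite corners of $\{0,1\}^{K_0}$ given by $\bar y^i$ and $\bar y^j$. Every edge of this cube lies on a shortest path from the first corner to the second. After all blocks are contracted, every arc of $G_{\bar y^j-\bar y^i}$ therefore lies on a closed walk through $B_0$, and hence on a cycle. So $\bar y^j-\bar y^i$ is neutral, a contradiction.

Each type consequently has at most $2^{m-1}$ members in $I^*$. Thus $T-180h\le|I^*|\le2^\delta$, which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Leading terms.} Fix $w_1=1$ and $y$. The indicator of treatment $k\le n$ is $x_k\prod_{i\text{ before }k}(1-x_i)$, plus $\prod_{i=1}^n(1-x_i)$ if $k$ is the default. Its coefficient on $x_1\cdots x_n$ is
\[
(-1)^n\big(1\{k\text{ is the default}\}-1\{k\text{ is last}\}\big)=(-1)^{n+|y|}\big(1\{k=\alpha(y)\}-1\{k=\beta(y)\}\big).
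\]
Summing over $y$ with the signs in \eqref{eq:index} gives
\[
c^k_{\mathbf J}=(-1)^{J-1}\big(|\alpha^{-1}(k)|-|\beta^{-1}(k)|\big).
\]
This is nonzero because exactly one of the two preimages is nonempty. The indicator of $\Gamma_p$ does not depend on $x$, so its top coefficient is zero. Separating one cell gives two treatments with top coefficients $1$ and $-1$. Hence $T=n+m+r=J+r$ and $T_0=m-r$.

\emph{Thresholds.} Let $\sigma\ne0$. To verify (b), it suffices to find a set $A$ of treatments that some arc of $G_\sigma$ enters and none leaves. I may replace $\sigma$ by $-\sigma$.

Suppose that $\sigma$ is nonzero on some coordinate of $w$. Let $w_p$ be the first such coordinate, and take its sign to be $-1$. Let $A$ consist of the treatments that make up $\Gamma_p\cup\dots\cup\Gamma_m=\{w_1=\dots=w_p=0\}$. The arcs of $G_\sigma$ leave $w_1,\dots,w_{p-1}$ fixed and can only lower $w_p$, so $A$ has the required property.

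Now let $\sigma$ vanish on $w$, and write $\sigma_j$ for its sign on $x_j$. If all $\sigma_j=1$, let $A$ contain only the treatment separated from $\Gamma_1$. Its single cell has $x=(1,\dots,1)$, so arcs enter it and none leave.

In the remaining case I may assume that $A=\{j:\sigma_j=1\}$ is a nonempty proper subset of $\{1,\dots,n\}$. Only cells with $w_1=1$ produce arcs that meet $A$. On these cells, raising $x_j$ either preserves the treatment or changes it to $j$. Each such arc of $G_\sigma$ therefore has its head in $A$ or its tail outside $A$, so none leaves $A$. Finally, take $j\in A$ and $k\in\{1,\dots,n\}\setminus A$. Treatment $k$ has full rank and so depends on $x_j$. Thus $(k,j)$ is an arc of $G_\sigma$, and it enters $A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $J$ be large and $m=\lceil\log_2J\rceil$. Theorem \ref{thm:upper} gives identifying rules with $T=J+r$ and $T_0=m-r$ for $1\le r\le m$. Since $J-CJ^{2/3}\ge J/2$, Theorem \ref{thm:lower} gives $T-J+T_0\ge m-1$ for every identifying rule. It gives $T-J+T_0\ge m$ unless the interval $[J-CJ^{2/3},J)$ contains a power of two. The number of such $J$ up to $X$ is $O(X^{2/3}\log X)$, so they have density zero.
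\end{proof}

\end{document}
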